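# On Dimension-Free KL Bounds for Flow Matching: Gaussians Are the Only Light-Tailed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the flow matching loss bounds the Kullback-Leibler (KL) divergence with a constant independent of the dimension, for a source with i.i.d. coordinates or tokens. For a Gaussian source such a bound is classical. We prove that it fails for *every* other source with tails lighter than Poisson tails, however close to Gaussian. For each such source, there are smooth data distributions at Total Variation (TV) distance nearly one whose exact velocity fields are arbitrarily close in $L_2$ at all times. No sampler can repair this. The tail condition is sharp: for symmetric self-decomposable sources, the optimal constant is the reciprocal of the smallest variance of the Gaussian component. Whenever the bound fails, flow matching can need arbitrarily many times more samples than diffusion, whichever time weighting is used.

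**Keywords:** Flow Matching, Non-Gaussian Sources, KL Divergence, Mismatched Estimation, Statistical Efficiency

## 1 Introduction

We classify the light-tailed sources for which the flow matching loss controls the KL divergence uniformly in the dimension. Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo et al., 2023) learns a velocity field that carries a source distribution to the data. With a Gaussian source it is a reparametrized diffusion model, and the weighted loss bounds the KL error of a stochastic sampler in every dimension (Song et al., 2021). Freedom in the choice of source is one of the main things flow matching adds to diffusion. We ask whether the guarantee survives that freedom.

Su et al. (2025) prove $\mathrm{KL}\le A_1\epsilon+A_2\epsilon^2$ at loss $\epsilon^2$, and argue that flow matching is statistically as efficient as diffusion. Their bounded-score assumption holds only for non-Gaussian sources. Their constants are exponential in regularity parameters that typically grow with the dimension. They also propose an example with small loss and large divergence, but its model path jumps in time. The counterexample of Li et al. (2024) uses a rough field to defeat one particular sampler. These results leave open whether a well-behaved field, or a better sampler, would give other sources the Gaussian guarantee.

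For light-tailed sources the answer is no. Our counterexamples use two *exact* velocity fields, so the loss itself fails to distinguish the two data distributions.

**Contributions.** There are three.

- **A dichotomy for all sources.** The best dimension-free constant equals a constant $c(\nu)$ defined on a single token. If $c(\nu)=\infty$, arbitrarily small velocity error is compatible with TV error near one, for every sampler (Theorem 3.1, Corollary 3.1).
- **Classification.** A light-tailed source has $c(\nu)<\infty$ only if it is Gaussian (Theorem 3.2). For symmetric self-decomposable sources we compute $c(\nu)$ exactly. It is infinite for the Laplace, logistic and Student laws (Theorem 3.3).
- **Statistical separation from diffusion.** If $c(\nu)=\infty$, there are smooth one-parameter models on which the efficiency of flow matching relative to diffusion is arbitrarily small, for all time weightings at once (Theorem 4.1).

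**Organization.** Section 2 fixes the setting. Section 3 states the classification and Section 4 its statistical consequence. Section 5 works out examples, and Section 6 discusses scope. Appendix A covers related work, and Appendix B contains the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $x[i]$ for a coordinate, and $\|\cdot\|_k$ for the $L_k$ norm of a random vector. The class $C_b^\infty$ consists of bounded smooth functions with bounded derivatives of all orders. We identify laws with their densities.

## 2 Preliminaries

**Flow Matching.** A data point consists of $L$ tokens in $\mathbb R^d$. The case $d=1$ gives sources with i.i.d. coordinates. The following assumption is in force throughout.

**Assumption 2.1 (Source).** The source on $\mathbb R^{dL}$ is $Z\sim\nu^{\otimes L}$, where $\nu$ has a density on $\mathbb R^d$ and a finite eighth moment.

For data $X\sim p_1$ independent of $Z$, set
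$$X_t=tX+(1-t)Z\sim p_t,\qquad u(x,t)=\mathbb E[X-Z\mid X_t=x].$$
We call $u$ the exact field of $p_1$. Let $q_t$ and $v$ be the path and the exact field of a second data law $q_1$. Both paths start at the source and solve their continuity equations. The error at time $t$ and the likelihood-weighted loss are
$$\epsilon(t)^2=\mathbb E_{x\sim p_t}|u(x,t)-v(x,t)|^2,\qquad \mathcal L_*=\int_0^1\frac{t}{1-t}\,\epsilon(t)^2\,dt .$$

**Noise Levels.** Put $\sigma=(1-t)/t$ and $Y_\sigma=X_t/t=X+\sigma Z$. Write $P=p_1$ and $Q=q_1$. Let $P_\sigma,Q_\sigma$ be the corresponding laws of $Y_\sigma$, and let $m_P,m_Q$ be the corresponding versions of $\mathbb E[Z\mid Y_\sigma]$. Then $u=(x-m_P)/t$. Define
$$K(\sigma)=\mathrm{KL}(P_\sigma\|Q_\sigma)=\mathrm{KL}(p_t\|q_t),\qquad \mathcal E(\sigma)=\mathbb E_{P_\sigma}|m_P-m_Q|^2=t^2\epsilon(t)^2 .$$
In these variables $\mathcal L_*=\int_0^\infty\mathcal E(\sigma)\,d\sigma/\sigma$. Other affine schedules differ only by a time change and a rescaling.

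**Definition 2.1 (Regular Pair).** A density is *regular* if it equals $r\gamma$, where $\gamma$ is a centered Gaussian density with diagonal covariance, $r\in C_b^\infty$, and $\inf r>0$. A *regular pair* consists of two regular densities with the same $\gamma$.

## 3 Dimension-Free KL Bounds for Flow Matching

We first reduce the problem to one token and then solve the one-token problem. The benchmark is the Gaussian identity.

**Lemma 3.1 (Gaussian Identity; Verdú, 2010).** If $\nu=N(0,I_d)$ and $p_1,q_1$ have finite second moments, then $\mathrm{KL}(p_1\|q_1)=\mathcal L_*$.

For other sources, the KL evolution identity (Albergo et al., 2023; Su et al., 2025, Lemma 3.1) pairs the velocity error with a score error that is no longer proportional to it. The next constant measures whether the loss still dominates that pairing.

**Definition 3.1 (One-Token Constant).** Let $c(\nu)$ be the least $c\ge0$ such that
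$$K(a)-K(b)\le c\int_a^b\mathcal E(\sigma)\,\frac{d\sigma}{\sigma}\tag{3.1}$$
for all $0<a<b$ and all regular pairs on $\mathbb R^d$. If there is no such $c$, set $c(\nu)=\infty$.

**Theorem 3.1 (Dichotomy).**

1. The least $C\in[0,\infty]$ such that $\mathrm{KL}(p_1\|q_1)\le C\,\mathcal L_*$ for all $L$ and all regular pairs is $c(\nu)$.
2. Suppose $c(\nu)=\infty$. For all $\delta,T\in(0,1)$ there are $L$ and a regular pair such that
$$\epsilon(t)\le(1-t)\,\delta\quad\text{for every }t\in(0,1),$$
while at both $t=T$ and $t=1$,
$$\mathrm{KL}(p_t\|q_t)\ge1/\delta,\qquad \mathrm{TV}(p_t,q_t)\ge1-\delta .$$

*Proof.* See Appendices B.2 and B.3. ∎

The main difficulty is that (3.1) may fail only on a short interval, while $\mathcal L_*$ collects loss from all noise levels. We use random codes to make two distributions indistinguishable above that interval. Below it, their posterior means essentially agree. Almost no loss is then incurred outside the interval.

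Part 2 shows that early stopping does not help. Changing the sampler does not help either.

**Corollary 3.1 (No Sampler Succeeds).** Suppose $c(\nu)=\infty$ and $\delta\in(0,1)$. There are $L$ and an exact field $v$ with the following property. For every probability law $\hat p$ on $\mathbb R^{dL}$, some regular data law $p_1$ satisfies $\epsilon(t)\le(1-t)\delta$ for all $t$ and $\mathrm{TV}(p_1,\hat p)\ge1-\delta$.

*Proof.* See Appendix B.3. ∎

To find $c(\nu)$, we test (3.1) on complex exponentials. For $Z\sim\nu$ and $\zeta=\mu+i\xi\in\mathbb C^d$, put
$$M(\zeta)=\mathbb E e^{\zeta\cdot Z},\qquad F(\zeta)=\tfrac12\log M(2\mu)-\log|M(\zeta)|,\qquad \hat\nu(\xi)=M(i\xi).$$

**Lemma 3.2 (Differential Inequality).** Let $c(\nu)<c<\infty$. If $\nu$ has all exponential moments, then on $\{M\ne0\}\subset\mathbb C^d\cong\mathbb R^{2d}$,
$$\langle\zeta,\nabla F(\zeta)\rangle\le c\,|\nabla F(\zeta)|^2.\tag{3.2}$$
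If instead $\nu$ is symmetric, the same inequality holds for $F(\xi)=-\log|\hat\nu(\xi)|$ on $\{\hat\nu\neq0\}\subset\mathbb R^d$.

*Proof.* See Appendix B.4. ∎

Inequality (3.2) provides a gradient flow that contracts $\{M\ne0\}$ to a point, so $M$ has no zeros. This leads to the main result.

**Theorem 3.2 (Gaussian Rigidity).** Suppose that
$$\frac{-\log\nu(|z|>r)}{r\log r}\to\infty\qquad(r\to\infty).\tag{3.3}$$
Then $c(\nu)<\infty$ if and only if $\nu$ is Gaussian.

*Proof.* See Appendix B.4. ∎

Thus Corollary 3.1 applies to every bounded source and every non-Gaussian finite mixture of Gaussians. It also applies to every $\nu\propto e^{-V}$ with $V$ not quadratic and $(1-\eta)I\preceq\nabla^2V\preceq(1+\eta)I$, for arbitrarily small $\eta$.

For heavier tails, recall that $\nu$ is *self-decomposable* if, for each $\rho\in(0,1)$, we have $Z\overset{d}{=}\rho Z+R_\rho$ with $R_\rho$ independent of $Z$. Both $\nu$ and $R_\rho$ are then infinitely divisible (Sato, 1999, Proposition 15.5).

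**Theorem 3.3 (Heavier Tails).** Let $\nu$ be symmetric.

1. If $c(\nu)<\infty$, then $|\hat\nu(\xi)|\le\exp(-|\xi|^2/(2c(\nu)))$ for all $\xi$.
2. If $\nu$ is self-decomposable and $A$ is the Gaussian covariance in its Lévy-Khintchine triplet, then $c(\nu)=1/\lambda_{\min}(A)$, with $1/0=\infty$.

*Proof.* See Appendix B.5. ∎

Part 1 forces the density to extend to an entire function. This excludes the Laplace and logistic laws, and the Student laws allowed by Assumption 2.1. The upper bound in part 2 comes from a sampler with jumps that accepts any measurable learned field (Lemma B.7).

**Remark 3.1 (The Tail Condition Is Sharp).** Take $d=1$, $A=1$, and Lévy density $\mathbf 1\{|y|\le\eta\}/|y|$. This non-Gaussian symmetric law is self-decomposable (Sato, 1999, Corollary 15.11), so $c(\nu)=1$. It satisfies $\log M(s)\le s^2/2+e^{\eta s}$ for $s>0$. Chernoff's bound at $s=\eta^{-1}\log r$ shows that the ratio in (3.3) has lower limit at least $1/\eta$. Hence no finite number can replace $\infty$ in (3.3).

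## 4 Statistical Efficiency of Flow Matching

We now show that the failure also affects estimation in well-specified models.

Let $Q$ be regular, and let $f\in C_b^\infty$ be nonzero with $\mathbb E_Qf=0$. Consider the model
$$P^\theta=(1+\theta f)Q,\qquad|\theta|\le1/(2\sup|f|),$$
with exact fields $u_\theta$. A *weighting* is a measurable $w\ge0$ with $0<\int_0^1w(t)(1-t)\,dt<\infty$. This includes $w=1$ and $w=t/(1-t)$.

Given i.i.d. samples $x_1,\dots,x_n\sim P^0$, the flow matching estimator $\hat\theta_n$ minimizes $\sum_i\ell_\theta(x_i)$, where
$$\ell_\theta(x)=\int_0^1w(t)\,\mathbb E_Z\Big[|u_\theta(x_t,t)-(x-Z)|^2-|u_0(x_t,t)-(x-Z)|^2\Big]dt$$
and $x_t=tx+(1-t)Z$. The subtracted term does not depend on $\theta$ and keeps the integral finite. We say the estimator has *sample overhead* $\Lambda$ if
$$2n\,\mathrm{KL}(P^0\|P^{\hat\theta_n})\Rightarrow\Lambda\chi_1^2 .$$
Maximum likelihood has $\Lambda=1$.

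**Theorem 4.1 (Unbounded Sample Overhead).** Suppose $c(\nu)=\infty$. For every $\delta>0$ there is a model on which flow matching has $\Lambda\ge1/\delta$ for every weighting. On the same model, the source $N(0,I)$ with $w=t/(1-t)$ has $\Lambda=1$.

*Proof.* See Appendix B.6. ∎

The last assertion is an instance of the known efficiency of diffusion training (Chewi et al., 2025). The lower bound holds even if the weighting is tuned to the model.

## 5 Closed-Form Studies

### 5.1 The Uniform Source

Let $\nu$ be uniform on $[-\sqrt3,\sqrt3]$, which has unit variance. Take $p_1$ to be the point mass at $0$. Take $q_1$ to be uniform on the two points $0$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^L$. This pair is not regular, but its loss is explicit.

Put $x=1/(2\sqrt3\sigma)$. Under $p_1$, the observation $Y_\sigma$ is compatible with $\mathbf 1$ with probability $(1-x)_+^L$. On that event $|m_P-m_Q|^2=3Lx^2$, and otherwise the difference is zero. Hence
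$$\mathcal L_*=3L\int_0^1x(1-x)^L\,dx=\frac{3L}{(L+1)(L+2)},\qquad\mathrm{KL}(p_1\|q_1)=\log2 .$$
At $L=3072$, the divergence exceeds the loss by a factor of about $710$. With a Gaussian source the two are equal.

### 5.2 The Differential Inequality in One Dimension

For symmetric $\nu$ and $\xi>0$, Lemma 3.2 gives $c(\nu)\ge\xi/F'(\xi)$ wherever $F'(\xi)>0$.

| Source | $\hat\nu(\xi)$ | $\xi/F'(\xi)$ |
|---|---|---|
| $N(0,1)$ | $e^{-\xi^2/2}$ | $1$ |
| Laplace | $(1+\xi^2)^{-1}$ | $(1+\xi^2)/2$ |
| $\frac12N(-b,1)+\frac12N(b,1)$ | $e^{-\xi^2/2}\cos b\xi$ | $\xi/(\xi+b\tan b\xi)$ |

The Laplace source fails at high frequencies. The mixture fails near a nonzero local maximum of $|\hat\nu|$, however small $b>0$ is. There the rate of change of KL vanishes to first order, while the loss vanishes to second order.

## 6 Discussion and Conclusion

Among light-tailed product sources, a dimension-free KL guarantee holds exactly when flow matching is a Gaussian diffusion model. The growth of the dimension is essential. For sources with bounded score, as in Su et al. (2025), the loss between exact fields still controls KL at a cost linear in $L$.

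**Proposition 6.1 (Fixed Dimension).** If $\log\nu$ is $B$-Lipschitz, then every regular pair satisfies
$$\mathrm{KL}(p_1\|q_1)\le\frac{LB^2}{2}\Big(\int_0^1\frac{\epsilon(t)}{1-t}\,dt\Big)^2 .$$

*Proof.* See Appendix B.7. ∎

Our negative results concern worst-case data, product sources and the independent coupling. The general construction gives no useful bound on $L$, although Section 5.1 shows that the gap can grow linearly. For heavy-tailed sources not settled by Theorem 3.3, Theorem 3.1 applies, but we have not evaluated $c(\nu)$.

## Impact Statement

This work is mathematical and introduces no models or data.

# Appendix

## A Related Work

**Error Bounds for Flow Matching.** Albergo et al. (2023) obtain KL bounds for stochastic interpolants by learning a score along with the velocity. Su et al. (2025) bound the score error of the deterministic flow by a Grönwall argument. Zhou et al. (2026) give TV guarantees for Euler sampling from non-Gaussian sources. For Gaussian noise, Giapitzakis et al. (2026) ask how well an approximate score identifies the data, independently of the sampler. Their lower bound stacks discrepancies at different noise levels, as we do in Lemma B.5.

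**Statistical Rates and Efficiency.** Cai and Li (2025) and Gao and Jiao (2026) prove nearly minimax rates for deterministic samplers with Gaussian noise. Koehler et al. (2023) show that score matching without added noise can be very inefficient. Chewi et al. (2025) show that diffusion training is asymptotically efficient.

**Information and Estimation.** Lemma 3.1 has analogues for Poisson and Lévy channels, with losses adapted to the channel (Atar and Weissman, 2012; Jiao et al., 2017). We keep the additive channel and squared loss of flow matching, and ask only for an inequality. We know of no earlier classification of the noise laws that satisfy it.

Lemma B.2 uses the wiretap code of Wyner (1975). Bustin et al. (2016) study the mean-square error of such codes under Gaussian noise. Our truncation argument is standard in channel resolvability and importance sampling (Han and Verdú, 1993; Chatterjee and Diaconis, 2018). Xun and Price (2026) use codebooks to prove query lower bounds for diffusion sampling.

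## B Proofs in the Main Text

Constants $C$ may depend on fixed laws and functions, but never on $\sigma$ or $n$. Put
$$h(\sigma)=\frac{\sigma^2}{(1+\sigma)^4}=t^2(1-t)^2 .$$
The bound $\epsilon(t)\le(1-t)\delta$ is equivalent to $\mathcal E\le\delta^2h$. Also $\int_0^\infty h\,d\sigma/\sigma=1/6$ and $h(\sigma/\rho)\le\max(\rho^2,\rho^{-2})h(\sigma)$.

### B.1 Basic Estimates

For $X\sim Q$ regular and $f\in C_b^\infty$, define
$$g_\sigma=\mathbb E[f(X)\mid Y_\sigma],\qquad\Gamma_\sigma=\mathrm{Cov}(f(X),Z\mid Y_\sigma).$$
If $P=(1+\theta f)Q$ is a regular density, Bayes' rule gives
$$P_\sigma=(1+\theta g_\sigma)Q_\sigma,\qquad m_P-m_Q=\frac{\theta\,\Gamma_\sigma}{1+\theta g_\sigma}.\tag{B.1}$$
Every regular pair has this form.

**Lemma B.1.**

(a) Let $X,Z$ be any independent vectors with densities, and let $\phi(Z)\in L_k$ with $1\le k<\infty$. Then $\mathbb E[\phi(Z)\mid X+\sigma Z]\to\mathbb E\phi(Z)$ in $L_k$ as $\sigma\to0$. The same holds for functions of $X$ as $\sigma\to\infty$.

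(b) $\|\Gamma_\sigma\|_4^2\le Ch(\sigma)$ and $\|Z-m_Q\|_4\le C/(1+\sigma)$.

(c) As $\sigma\to0$, in $L_2$,
$$\frac{f(X)-g_\sigma}{\sigma}\to-\nabla f(X)\cdot(Z-\mathbb EZ),\qquad\frac{\Gamma_\sigma}{\sigma}\to-\mathrm{Cov}(Z)\nabla f(X).$$

(d) For a regular pair, $K$ is continuous on $[0,\infty)$, $K\le K(0)$, and $K(\infty)=0$. The function $\mathcal E$ is continuous on $(0,\infty)$. The contribution of each token to $\mathcal E$ remains continuous when the tokens have separate noise levels.

*Proof.* (a) Translation is continuous in $L_1$, so $(X+\sigma Z,Z)\to(X,Z)$ in total variation. This proves the claim for bounded $\phi$. The general case follows by approximation, since conditional expectation contracts $L_k$. For $\sigma\to\infty$, condition on $Z+X/\sigma$.

(b) We have $\Gamma_\sigma=\mathbb E[(f(X)-f(Y_\sigma))(Z-m_Q)\mid Y_\sigma]$. For $\sigma\le1$, use $|f(X)-f(Y_\sigma)|\le C\sigma|Z|$ and the eighth moment. For $\sigma\ge1$, use $Z-m_Q=-(X-\mathbb E[X\mid Y_\sigma])/\sigma$.

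(c) Expand $f(X)=f(Y_\sigma)-\sigma\nabla f(Y_\sigma)\cdot Z+O(\sigma^2|Z|^2)$, and apply (a) to $Z$ and $ZZ^\top$.

(d) For $k=0,1,2$, the functions $\mathbb E[Z^{\otimes k}P(\cdot-\sigma Z)]$ are continuous in the noise levels, both pointwise and in $L_1$. The same is true for $Q$. The ratio $P/Q$ is bounded above and below. Hence the integrands of $K$ and $\mathcal E$ are bounded by $C\,\mathbb E[(1+|Z|^2)Q(\cdot-\sigma Z)]$, and generalized dominated convergence gives continuity. Data processing gives $K\le K(0)$. Finally, $K\le\theta^2\mathbb Eg_\sigma^2\to0$ as $\sigma\to\infty$, by (a). ∎

### B.2 Isolating an Interval of Noise Levels

A *channel* is a triple $(S,U,X)$. The side information $S$ and the message $U$ are independent and uniform on finite sets. The conditional densities of $X$ given $(S,U)$ are regular with a common $\gamma$, on any number of tokens. The *profile* of the channel is
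$$K(\sigma)=I(U;Y_\sigma\mid S),\qquad\mathcal E(\sigma)=\mathbb E|D|^2,\qquad D=\mathbb E[Z\mid Y_\sigma,S,U]-\mathbb E[Z\mid Y_\sigma,S].$$
This is the average over $(s,u)$ of the functions $(K,\mathcal E)$ of the regular pairs $(\mathrm{Law}(X\mid s,u),\mathrm{Law}(X\mid s))$. Therefore Lemma B.1(d) applies, and $\|D\|_4^2\le Ch$ by (B.1) and Lemma B.1(b).

Call $(K,\mathcal E)$ *attainable* if it is a positive rational multiple of a profile. We use two facts.

- Attainable pairs are closed under sums and under $\sigma\mapsto\sigma/\rho$. For sums, take independent products of channels. For rescaling, replace $X$ by $\rho X$.
- A positive multiple of each attainable pair comes from a single regular pair, namely the product of the pairs above over all $(s,u)$.

**Lemma B.2 (Random Code).** Let $(K,\mathcal E)$ be attainable, $0<R_1<R_2$, and $\eta>0$. There is an attainable $(K',\mathcal E')$ with $K'\le R_2-R_1+\eta$ and $\mathcal E'\le\mathcal E$ such that, for every $\sigma$:

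- if $K(\sigma)\ge R_2+\eta$, then $K'(\sigma)\ge R_2-R_1-\eta$ and $\mathcal E'(\sigma)\le\eta h(\sigma)$;
- if $K(\sigma)\le R_1-\eta$, then $K'(\sigma)\le\eta$ and $\mathcal E'(\sigma)\le\eta h(\sigma)$.

*Proof.* By homogeneity, assume that $(K,\mathcal E)$ is a profile.

*Construction.* Let $W$ and $J$ be independent and uniform on sets of sizes $\lceil e^{n(R_2-R_1)}\rceil$ and $N=\lceil e^{nR_1}\rceil$. Draw a codebook $\mathcal C$ of i.i.d. uniform words of length $n$ over the message alphabet, one for each value of $(W,J)$. Send the word indexed by $(W,J)$ through $n$ independent copies of the channel.

This defines a new channel with message $W$ and side information $(S^n,\mathcal C)$. Let $(K_n,\mathcal E_n)$ be its profile. We show that $(K_n,\mathcal E_n)/n$ works for large $n$. The upper bound on $K_n$ follows from the size of the message set.

Write $O=(Y_\sigma^n,S^n)$, and let $\mathbf D=(D_1,\dots,D_n)$ collect the vectors $D$ of the copies. Averaged over $\mathcal C$, the copies are i.i.d. Thus $\mathbb E[\mathbf D\mid O]=0$ and $\|\mathbf D\|_4^2\le Cnh$.

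The conditional mean of $Z^n$ given $(O,\mathcal C,W,J)$ is $\mathbf D$ plus a function of $O$. With $\bar{\mathbf D}=\mathbb E[\mathbf D\mid O,\mathcal C,W]$, we get
$$\mathcal E_n=\mathbb E\big|\bar{\mathbf D}-\mathbb E[\mathbf D\mid O,\mathcal C]\big|^2\le\min\Big\{\mathbb E|\bar{\mathbf D}|^2,\ \mathbb E\big|\mathbf D-\mathbb E[\mathbf D\mid O,\mathcal C]\big|^2\Big\}.\tag{B.2}$$
In particular, $\mathcal E_n\le n\mathcal E$.

For each word, let $\lambda$ be the density of $O$ given that word, divided by the marginal density of $O$. For an unsent word, $\mathbb E[\lambda\mid O]=1$. For the sent word, $\log\lambda$ is a sum of $n$ i.i.d. terms with mean $K(\sigma)$. Regularity bounds these terms uniformly in $\sigma$. Hence $n^{-1}\log\lambda\to K(\sigma)$ in probability. This limit and all those below are uniform in $\sigma$.

*Case $K(\sigma)\ge R_2+\eta$.* Decode $(W,J)$ by the test $\lambda>e^{n(R_2+\eta/2)}$. There are at most $4e^{nR_2}$ words, so Markov's inequality and a union bound give error probability $\pi_n=o(1)$. Fano's inequality yields $K_n\ge n(R_2-R_1)-o(n)$.

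Draw a conditionally independent copy of $(W,J)$ given $(O,\mathcal C)$, and let $\mathbf D'$ be the resulting vector. Then $\Pr(\mathbf D\ne\mathbf D')\le2\pi_n$. By (B.2),
$$\mathcal E_n\le\tfrac12\mathbb E|\mathbf D-\mathbf D'|^2\le2\|\mathbf D\|_4^2\sqrt{2\pi_n}=o(n)h .$$

*Case $K(\sigma)\le R_1-\eta$.* By symmetry, condition on $(W,J)=(1,1)$. Let $\lambda_j$ and $\mathbf D_j$ be computed from $O$ and word $(1,j)$. Then
$$\bar{\mathbf D}=\frac{\sum_j\lambda_j\mathbf D_j}{\sum_j\lambda_j}.$$
Put $\tau=e^{n(R_1-\eta/2)}$, and let $\phi_j$ be either $1$ or $\mathbf D_j$. Given $O$, the terms $\lambda_j\phi_j$ with $j\ge2$ are i.i.d. with mean $\mathbb E[\phi_1\mid O]$. Split each according to whether $\lambda_j\le\tau$. A variance bound for the first part and a change of measure for the second give
$$\mathbb E\Big|\frac1N\sum_{j\ge2}\big(\lambda_j\phi_j-\mathbb E[\phi_1\mid O]\big)\Big|\le\Big(\sqrt{\tau/N}+2\sqrt{\Pr(\lambda_1>\tau)}\Big)\|\phi_1\|_2=o(1)\|\phi_1\|_2 .$$
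Also $\lambda_1/N\to0$ in probability. Therefore $\bar{\mathbf D}/\sqrt{nh}\to0$ in probability. This sequence is bounded in $L_4$, so $\mathcal E_n\le\mathbb E|\bar{\mathbf D}|^2=o(n)h$.

Finally, Jensen's inequality gives
$$K_n\le I(W,\mathcal C;O)=\mathbb E\log\Big(\frac1N\sum_j\lambda_j\Big)\le\mathbb E\log\Big(1+\frac{\lambda_1}{N}\Big)\le\log2+Cn\Pr(\lambda_1>N)=o(n).\qquad∎$$

For a non-Gaussian source, $K$ need not be monotone. The set where $R_1\le K\le R_2$ can then have many components. We select one of them by adding profiles shaped like steps.

**Lemma B.3 (Step Profile).** For $0<a<b$ and $H,\eta>0$, there is an attainable pair such that:

- $K\le H+\eta$ everywhere, $K\ge H-\eta$ on $[0,a]$, and $K\le\eta$ on $[b,\infty)$;
- $\mathcal E\le\eta h$ outside $(a,b)$.

*Proof.* Let $U=\pm1$ and $f(x)=\frac12\tanh x[1]$. Given $U$, let $X$ have density $(1+Uf)N(0,I_d)$. This channel has $K_0(\sigma)=\mathbb E\phi(g_\sigma)$, where $\phi(0)=\phi'(0)=0$ and $\phi''(s)=1/(1-s^2)$. Hence
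$$K_0(0)-K_0(\sigma)=\mathbb E\big[\phi(f)-\phi(g_\sigma)-\phi'(g_\sigma)(f-g_\sigma)\big].$$
This difference is positive for $\sigma>0$, because the posterior of $X$ has a density. It is continuous and tends to $K_0(0)>0$ at infinity. By Lemma B.1(c), it equals $(\kappa+o(1))\sigma^2$ near zero, with $\kappa>0$. Consequently, for large $\rho$,
$$\min_{\sigma\le a}K_0(\sigma/\rho)>\sup_{\sigma\ge b}K_0(\sigma/\rho).$$
Choose $R_1<R_2$ strictly between these numbers, with $H/(R_2-R_1)$ rational. Apply Lemma B.2 to the rescaled channel with a small enough tolerance, and multiply by $H/(R_2-R_1)$. ∎

**Lemma B.4 (Localization).** Let $(K,\mathcal E)$ be attainable, $0<a<b$, and $0<\Delta<K(a)-K(b)$. For every $\eta>0$ there is an attainable pair with
$$K'\ge\Delta\ \text{ on }[0,a],\qquad\mathcal E'\le\mathcal E\,\mathbf 1_{[a,b]}+\eta h .$$

*Proof.* Choose $K(b)<R_1<R_2<K(a)$ with $R_2-R_1>\Delta$. For small $\tau\in(0,1/3)$, continuity gives $0<a'<a$ and $b'>b$ with
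$$K\ge R_2+3\tau\ \text{ on }[a',a],\qquad K\le R_1-3\tau\ \text{ on }[b,b'].$$
Add to $(K,\mathcal E)$ the step profiles for $(a',a)$ and $(b,b')$, each with height $H=K(0)+1$ and tolerance $\tau$. The sum $(\tilde K,\tilde{\mathcal E})$ satisfies:

| Range | Bound |
|---|---|
| $[0,a']$ | $\tilde K\ge2H-2\tau$ |
| $[a',a]$ | $\tilde K\ge H+R_2+2\tau$ |
| $[a,b]$ | $\tilde{\mathcal E}\le\mathcal E+2\tau h$ |
| $[b,b']$ | $\tilde K\le H+R_1-\tau$ |
| $[b',\infty)$ | $\tilde K\le K(0)+2\tau$ |

Thus $\tilde K\ge H+R_2+\tau$ on $[0,a]$, and $\tilde K\le H+R_1-\tau$ on $[b,\infty)$. Apply Lemma B.2 with rates $H+R_1$ and $H+R_2$ and tolerance $\tau$. The claim follows once $2\tau\le\eta$ and $R_2-R_1-\tau\ge\Delta$. ∎

### B.3 Proofs of Theorem 3.1 and Corollary 3.1

**Part 1, upper bound.** Suppose $c(\nu)<\infty$, and give each token its own noise level. Condition on the observations of all tokens except token $l$. Since $\gamma$ is a product, the conditional laws of token $l$ under $P$ and $Q$ form a regular pair. This pair does not depend on $\sigma_l$.

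By the chain rule and (3.1), raising $\sigma_l$ lowers the joint KL divergence by at most $c(\nu)\int\mathcal E_l\,d\sigma_l/\sigma_l$. Here $\mathcal E_l$ is the contribution of token $l$ to $\mathcal E$.

Partition $[a,b]$, and in each cell raise the $L$ noise levels one after another. As the mesh tends to zero, Lemma B.1(d) gives (3.1) for $L$ tokens. Now let $a\to0$ and $b\to\infty$.

**Part 1, lower bound.** Let $0\le c<c(\nu)$. Some regular pair and some interval satisfy
$$K(a)-K(b)>c\int_a^b\mathcal E\,\frac{d\sigma}\sigma.\tag{B.3}$$
Take $U$ uniform on $N$ values, with $X\sim P$ for one value and $X\sim Q$ for the others. Multiply this channel's profile by $N$. As $N\to\infty$, the first component tends to $K$, because $P/Q$ is bounded above and below. With $s=1/N$, the second component is
$$\int\frac{(1-s)P_\sigma Q_\sigma}{sP_\sigma+(1-s)Q_\sigma}\,|m_P-m_Q|^2\le\mathcal E .$$
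So (B.3) also holds for an attainable pair. Apply Lemma B.4 with $\Delta$ strictly between its two sides and $\eta$ small. This gives $K'(0)>c\int_0^\infty\mathcal E'\,d\sigma/\sigma$, and hence a regular pair with $\mathrm{KL}(p_1\|q_1)>c\,\mathcal L_*$. ∎

For part 2, we spread the loss over many noise levels and then linearize.

**Lemma B.5 (A Nearly Invisible Perturbation).** Suppose $c(\nu)=\infty$, and let $\sigma_*,\eta>0$. There are a regular $Q$ and a centered $f\in C_b^\infty$ such that
$$\mathbb Eg_{\sigma_*}^2=1,\qquad\mathbb E|\Gamma_\sigma|^2\le\eta h(\sigma)\quad\text{for all }\sigma>0 .$$

*Proof. Step 1: spreading.* For arbitrarily large $c$, take an attainable pair satisfying (B.3). Upper Riemann sums of $\mathcal E$ converge to its integral. After passing to a subinterval, we may therefore assume
$$\ell:=\log(b/a)\le1,\qquad K(a)-K(b)>\Delta>c\,\ell\max_{[a,b]}\mathcal E$$
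for some $\Delta$. Apply Lemma B.4 with tolerance $\eta'$.

Add $k=\lceil1/\ell\rceil$ rescaled copies of the result, with intervals $[\sigma_*e^{j\ell},\sigma_*e^{(j+1)\ell}]$ for $0\le j<k$. The sum satisfies
$$K''(\sigma_*)\ge k\Delta,\qquad\mathcal E''\le\frac{2k\Delta}{c}\mathbf 1_{[\sigma_*,e^2\sigma_*]}+C\eta'h,$$
where $C$ does not depend on $\eta'$. Choose $c$ large in terms of $\eta$ and $\sigma_*$, and then $\eta'$ small. We obtain a regular pair $(P,Q)$ with $K(\sigma_*)>0$ and $\mathcal E\le\frac\eta2K(\sigma_*)h$.

*Step 2: linearization.* For $s\in[0,1]$, put $Q^s=Q+s(P-Q)$ and $f^s=(P-Q)/Q^s$. With base law $Q^s$ and perturbation $f^s$, we have
$$g^s_\sigma=\frac{P_\sigma-Q_\sigma}{Q^s_\sigma},\qquad\Gamma^s_\sigma=\frac{P_\sigma Q_\sigma}{(Q^s_\sigma)^2}(m_P-m_Q).$$
Taylor's formula for $x\log x$ and for $1/x$ gives
$$\int_0^1(1-s)\,\mathbb E_{Q^s}(g^s_\sigma)^2\,ds=K(\sigma),\qquad\int_0^1(1-s)\,\mathbb E_{Q^s}|\Gamma^s_\sigma|^2\,ds=\tfrac12\mathcal E(\sigma).$$
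Both expectations change by a factor $1+O(|s-s'|)$ between $s$ and $s'$, uniformly in $\sigma$, because $P/Q$ is bounded above and below.

Take a fine partition of $[0,1]$, with nodes $s_j$ and weights $\omega_j=\int_{\text{cell }j}(1-s)\,ds$. Use the base law $\bigotimes_jQ^{s_j}$ and the function $f=\sum_j\sqrt{\omega_j}f^{s_j}(x_j)$. By independence, $\mathbb Eg_{\sigma_*}^2\ge K(\sigma_*)/2$ and $\mathbb E|\Gamma_\sigma|^2\le\mathcal E(\sigma)$. Normalizing $f$ finishes the proof. ∎

**Part 2.** Choose $\beta>0$ with $\beta^2/2>1/\delta$ and $e^{-\beta^2/8}<\delta$. Apply Lemma B.5 with $\sigma_*=(1-T)/T$ and $\eta=\delta^2/(2\beta^2)$. Set
$$\theta=\beta/\sqrt n,\qquad p_1=((1+\theta f)Q)^{\otimes n},\qquad q_1=Q^{\otimes n}.$$
For large $n$, (B.1) gives
$$\mathcal E(\sigma)=\beta^2\,\mathbb E\frac{|\Gamma_\sigma|^2}{1+\theta g_\sigma}\le\delta^2h(\sigma).$$
The variable $g_{\sigma_*}$ is bounded, centered and has variance one. Therefore
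$$\mathrm{KL}(p_T\|q_T)\to\frac{\beta^2}2,\qquad1-\mathrm{TV}(p_T,q_T)\le\Big(\mathbb E\sqrt{1+\theta g_{\sigma_*}}\Big)^n\to e^{-\beta^2/8}.$$
Take $n$ large. Data processing transfers both bounds to $t=1$. ∎

**Corollary 3.1.** Let $k=\lceil2/\delta\rceil$, and take a pair from part 2 with tolerance $\delta'=\delta/(2k)$. Some event $G$ has $p_1(G)\ge1-\delta'$ and $q_1(G)\le\delta'$.

Let $v$ be the exact field of $q_1^{\otimes k}$. Let $p^{(j)}$ have law $p_1$ in block $j$ and $q_1$ in the other blocks, independently. Each $p^{(j)}$ satisfies the required velocity bound.

The events $G_j=\{\text{block }j\text{ is the only block in }G\}$ are disjoint, and $p^{(j)}(G_j)\ge1-\delta/2$. Any $\hat p$ gives one of them probability at most $1/k\le\delta/2$. ∎

### B.4 Proofs of Lemma 3.2 and Theorem 3.2

**Lemma 3.2.** Insert (B.1) into (3.1) and let $\theta\to0$. This gives
$$\tfrac12\big(\mathbb E|g_a|^2-\mathbb E|g_b|^2\big)\le c\int_a^b\mathbb E|\Gamma_\sigma|^2\,\frac{d\sigma}\sigma.\tag{B.4}$$
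Adding a constant to $f$ changes neither side. We also have $\|g_\sigma\|_2\le\|f\|_4$ and $\|\Gamma_\sigma\|_2\le2\|f\|_4\|Z\|_4$. By density, and by adding real and imaginary parts, (B.4) holds for every complex $f\in L_4(Q)$.

Take $Q=N(0,\rho^2I_d)$ and $f(x)=\exp(\bar\zeta\cdot x-\rho^2|\mu|^2)$. Then
$$f(X)=f(Y_\sigma)\phi(Z),\qquad\phi(z)=e^{-\sigma\bar\zeta\cdot z}.$$
Change measure by the density $|f(Y_\sigma)|^2/M(2\sigma\mu)$, and mark the new law by a prime. Under it, $X\sim N(2\rho^2\mu,\rho^2I_d)$ is independent of $Z$, whose law is proportional to $e^{2\sigma\mu\cdot z}\nu(dz)$. Conditional laws given $Y_\sigma$ are unchanged. Hence
$$\mathbb E|g_\sigma|^2=M(2\sigma\mu)\,\mathbb E'\big|\mathbb E'[\phi\mid Y_\sigma]\big|^2,\qquad\mathbb E|\Gamma_\sigma|^2=M(2\sigma\mu)\,\mathbb E'\big|\mathrm{Cov}'(\phi,Z\mid Y_\sigma)\big|^2 .$$
Observing $Y_\sigma$ is equivalent to observing a standard Gaussian plus $(\sigma/\rho)Z$. As $\rho\to\infty$, Lemma B.1(a) removes the conditioning. Whenever $M(\sigma\zeta)\ne0$, we obtain
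$$\mathbb E|g_\sigma|^2\to\frac{|M(\sigma\zeta)|^2}{M(2\sigma\mu)}=e^{-2F(\sigma\zeta)},$$
$$\mathbb E|\Gamma_\sigma|^2\to e^{-2F(\sigma\zeta)}\Big|\frac{\nabla M}{M}(\sigma\zeta)-\frac{\nabla M}{M}(2\sigma\mu)\Big|^2=e^{-2F(\sigma\zeta)}|\nabla F(\sigma\zeta)|^2 .$$
The last equality uses
$$\nabla_\mu F=\frac{\nabla M}M(2\mu)-\operatorname{Re}\frac{\nabla M}M(\zeta),\qquad\nabla_\xi F=\operatorname{Im}\frac{\nabla M}M(\zeta).$$
Hölder's inequality bounds $\mathbb E|\Gamma_\sigma|^2$ uniformly in $\rho$ for $\sigma$ near $1$. Pass to the limit in (B.4) with $a=1$, and let $b\downarrow1$. This yields (3.2).

In the symmetric case take $\mu=0$, so that no exponential moments are needed. Then $\mathbb EZ=0$ and $\hat\nu$ is real. The second limit becomes $|\nabla\hat\nu(\sigma\xi)|^2$, and the same argument applies. ∎

**Lemma B.6 (Contraction).** Let $\Omega\subset\mathbb R^k$ be open and connected, with $0\in\Omega$. Let $F\in C^2(\Omega)$ tend to $+\infty$ at every point of $\partial\Omega$. Suppose $F(0)=0$, $\nabla F(0)=0$, $\nabla^2F(0)\succ0$, and $\langle x,\nabla F\rangle\le c|\nabla F|^2$ on $\Omega$. Then $F\ge|x|^2/(2c)$, and $\Omega$ is simply connected.

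*Proof.* Testing the inequality near zero along eigenvectors gives $\nabla^2F(0)\succeq I/c$. Completing the square gives $|\nabla F-x/(2c)|\ge|x|/(2c)$. For $0<s<1/c$, the function $G=F-s|x|^2/2$ therefore satisfies
$$|\nabla G(x)|\ge\min(s,1/c-s)\,|x|.\tag{B.5}$$
It is strictly convex on a small closed ball $B$ about zero. Choose $0<\eta<\min_{\partial B}G$. Then $V=\{x\in B:G(x)\le\eta\}$ is a compact convex neighborhood of zero.

Consider the flow $\dot x=-\nabla G/|\nabla G|^2$ on $\Omega\setminus\{0\}$. It lowers $G$ at unit rate, so it cannot approach a point of $\partial\Omega$. By (B.5), its speed outside $V$ is bounded. Each trajectory thus either reaches $V$ or exists forever outside $V$.

Let $\mathcal B$ be the set of points that lie in $V$ or reach it. A trajectory touching $\partial V$ immediately enters the interior, so $\mathcal B$ is open. For $x\in\mathcal B\setminus V$, the hitting time is $G(x)-\eta$.

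Suppose points of $\mathcal B$ converge to some $x\in\Omega\setminus\mathcal B$. The trajectory of $x$ exists forever. By continuous dependence, it lies in $V$ at time $G(x)-\eta$, a contradiction. So $\mathcal B$ is also closed in $\Omega$, and $\mathcal B=\Omega$.

It follows that $G\ge0$. The stopped flow is a deformation retraction of $\Omega$ onto the convex set $V$. Let $s\uparrow1/c$ to finish. ∎

We also use the following extension of Marcinkiewicz's theorem.

**Theorem (Ostrovskii, 1962; see Eremenko and Fryntov, 2021).** If the characteristic function $\varphi$ of a law on $\mathbb R$ is entire, has no zeros, and satisfies $\log^+\log^+|\varphi(z)|=o(|z|)$ as $|z|\to\infty$, then the law is normal.

**Theorem 3.2.** Gaussian laws are self-decomposable, so the upper bound in Appendix B.5 gives $c(\nu)<\infty$ for them.

Conversely, suppose $c(\nu)<\infty$. By (3.3), for every $k>0$ we have $\nu(|z|>r)\le C_ke^{-kr\log r}$ for $r\ge1$. Summing over unit shells gives, for $s\geq0$,
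$$\mathbb Ee^{s|Z|}\le C_k'e^s\exp\Big(\sup_{r>0}\{(s+1)r-kr\log r\}\Big)=C_k'e^s\exp\big(ke^{(s+1)/k-1}\big).$$
Thus $M$ is entire and $\log^+\log^+|M(\zeta)|=o(|\zeta|)$.

The set $\Omega=\{M\ne0\}$ is connected, since each complex line through zero meets the zero set discretely. With $\Sigma=\mathrm{Cov}(Z)\succ0$,
$$F(\mu+i\xi)=\tfrac12\mu^\top\Sigma\mu+\tfrac12\xi^\top\Sigma\xi+O(|\zeta|^3).$$
Moreover, $F\to+\infty$ at the zeros of $M$. Lemmas 3.2 and B.6 show that $\Omega$ is simply connected. Hence $M$ has winding number zero along every loop in $\Omega$.

If $M(\zeta_0)=0$, a small circle about $\zeta_0$ in the line $\mathbb C\zeta_0$ would have positive winding number. So $M$ has no zeros. By Ostrovskii's theorem every linear projection of $Z$ is normal, and $\nu$ is Gaussian. ∎

### B.5 Proof of Theorem 3.3

**Part 1.** Fix $c>c(\nu)$. Lemmas 3.2 and B.6 give $|\hat\nu(\xi)|\le e^{-|\xi|^2/(2c)}$ on the component of $\{\hat\nu\ne0\}$ containing zero.

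Suppose there is another component. On it, $F$ has compact sublevel sets by the Riemann-Lebesgue lemma. For small $s>0$, the function $F-s|\xi|^2/2$ therefore has a local minimum there. This contradicts (B.5), which uses only the differential inequality. Finally, let $c\downarrow c(\nu)$.

**Part 2, lower bound.** The Lévy-Khintchine formula and dominated convergence give $-r^{-2}\log|\hat\nu(r\xi)|\to\xi^\top A\xi/2$ as $r\to\infty$. Part 1 then implies $c(\nu)\ge1/\lambda_{\min}(A)$.

**Part 2, upper bound.** This direction does not use symmetry. Assume $\alpha=\lambda_{\min}(A)>0$.

**Lemma B.7 (One Sampling Step).** Let $\hat m$ be measurable, $0<\rho<1$, and $\beta^2=(\rho^{-2}-1)/\alpha$. Let $\mathcal T$ be the Markov kernel
$$y\mapsto y-(1-\rho^2)\sigma\,\hat m(y)+\rho\sigma R_\rho .$$
For every law $\pi$,
$$\mathrm{KL}(P_{\rho\sigma}\|\pi\mathcal T)\le\mathrm{KL}(P_\sigma\|\pi)+\tfrac12\beta^2\,\mathbb E_{P_\sigma}|m_P-\hat m|^2+32\beta^4\,\mathbb E|Z|^4 .$$

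*Proof.* The vector
$$X+\rho\sigma(\rho Z+R_\rho)=Y_\sigma-(1-\rho^2)\sigma Z+\rho\sigma R_\rho$$
has law $P_{\rho\sigma}$. The Gaussian covariance of $R_\rho$ is $(1-\rho^2)A$. So $R_\rho$ has an independent summand $\sqrt{(1-\rho^2)\alpha}\,G$ with $G\sim N(0,I)$.

By the chain rule and data processing, the divergence grows by at most
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G-\beta Z\mid Y_\sigma)\,\big\|\,N(-\beta\hat m,I)\big).$$
With $V=-\beta(Z-m_P)$, this equals
$$\tfrac12\beta^2\,\mathbb E|m_P-\hat m|^2+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G+V\mid Y_\sigma)\,\big\|\,N(0,I)\big).$$
It remains to show that $\mathrm{KL}(G+V\|G)\le2\mathbb E|V|^4$ for centered $V$ independent of $G$. Use convexity to split according to whether $|V|>1$. That event contributes at most $\frac12\mathbb E[|V|^4;|V|>1]$.

For its complement, let $V_1,V_2$ be independent copies of $V$ conditioned on $|V|\le1$. The conditional divergence is at most the $\chi^2$ divergence
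$$\mathbb Ee^{V_1\cdot V_2}-1\le|\mathbb EV_1|+\mathbb E|V_1|^4,$$
where we used $e^x\le1+x+x^2$ on $[-1,1]$. Centering gives $\Pr(|V|\le1)\,|\mathbb EV_1|\le\mathbb E[|V|^4;|V|>1]$. Adding the contributions proves the claim. ∎

Now run $n$ such steps from noise level $b$ to $a$, with $\rho=(a/b)^{1/n}$, $\hat m=m_Q$, and initial law $Q_b$. Call the output $\pi_n$. We have $\beta^2=(2/\alpha)\log(1/\rho)+O(n^{-2})$.

Applied to the data law $Q$, Lemma B.7 gives $\mathrm{KL}(Q_a\|\pi_n)\to0$, so $\pi_n\to Q_a$ in total variation. Applied to $P$, together with lower semicontinuity of KL, it gives
$$K(a)\le\liminf_n\mathrm{KL}(P_a\|\pi_n)\le K(b)+\frac1\alpha\int_a^b\mathcal E\,\frac{d\sigma}\sigma.\qquad∎$$

### B.6 Proof of Theorem 4.1

*Step 1: a formula for the overhead.* By (B.1),
$$\ell_\theta(x)=\int_0^1\frac{w(t)}{t^2}\,\mathbb E\Big[\frac{\theta^2|\Gamma_\sigma|^2}{(1+\theta g_\sigma)^2}-\frac{2\theta\,\Gamma_\sigma\cdot(Z-m_Q)}{1+\theta g_\sigma}\,\Big|\,X=x\Big]dt .$$
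By Lemma B.1(b), $\ell_\theta$ and its first three $\theta$-derivatives have a common envelope. Its $L_2$ norm is at most $C\int w(t)(1-t)\,dt$. Define
$$H=\int_0^1\frac{w}{t^2}\,\mathbb E|\Gamma_\sigma|^2\,dt,\qquad\psi(x)=\int_0^1\frac w{t^2}\,\mathbb E[\Gamma_\sigma\cdot(Z-m_Q)\mid X=x]\,dt .$$
Then $\mathbb E\psi=0$, $\mathbb E[f\psi]=H$, and $\partial_\theta\ell_\theta|_{\theta=0}=-2\psi$. Moreover, $\mathbb E\ell_\theta=H\theta^2+O(|\theta|^3)$ and $\mathbb E\ell_\theta\ge\frac49H\theta^2$.

If $H>0$, the usual consistency and normality theorems for M-estimators apply (van der Vaart, 1998, Theorems 5.7 and 5.23). They give $\sqrt n\,\hat\theta_n\Rightarrow N(0,\mathbb E\psi^2/H^2)$. Since $\mathrm{KL}(P^0\|P^\theta)\sim\theta^2\mathbb Ef^2/2$,
$$\Lambda=\frac{\mathbb Ef^2\;\mathbb E\psi^2}{H^2}.$$

*Step 2: the Gaussian source.* Take $w=t/(1-t)$. Letting $\theta\to0$ in Lemma 3.1 gives $H=\mathbb Ef^2/2$ for every centered $f\in C_b^\infty$. By polarization, $\mathbb E[\tilde f\psi]=\mathbb E[\tilde ff]/2$ for every centered $\tilde f\in C_b^\infty$. Thus $\psi=f/2$ and $\Lambda=1$.

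*Step 3: the hard model.* Let $Q_2=N(0,I_d)$ and $f_2(x)=\tanh x[1]$. Its conditional covariance is
$$\Gamma_{2,\sigma}=-\mathrm{Cov}(f_2(X),X\mid Y_\sigma)/\sigma .$$
This never vanishes, because $\tanh$ is strictly increasing. The function $\mathbb E|\Gamma_{2,\sigma}|^2/h(\sigma)$ is continuous, as in Lemma B.1(d). It has positive limits at zero and infinity, by parts (c) and (a). Hence it is bounded below by some $\kappa>0$.

Put $\eta=\delta/4$. Lemma B.5 provides $(Q_1,f_1)$ with $\mathbb Ef_1^2\ge1$ and
$$\mathbb E|\Gamma_{1,\sigma}|^2\le\eta\kappa h(\sigma)\le\eta\,\mathbb E|\Gamma_{2,\sigma}|^2\quad\text{for all }\sigma .$$
Take $Q=Q_1\otimes Q_2$ and $f=f_1(x_1)+\sqrt\eta\,f_2(x_2)$. For every weighting,
$$0<H=H_1+\eta H_2\le2\eta H_2,\qquad\psi=\psi_1(x_1)+\sqrt\eta\,\psi_2(x_2).$$
Since $\mathbb Ef_2^2\le1$, Cauchy-Schwarz gives $\mathbb E\psi_2^2\ge H_2^2$. Therefore
$$\Lambda\ge\frac{\eta H_2^2}{(2\eta H_2)^2}=\frac1\delta.\qquad∎$$

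### B.7 Proof of Proposition 6.1

We have $\nabla\log P_\sigma=\sigma^{-1}\mathbb E_P[\nabla\log\nu^{\otimes L}(Z)\mid Y_\sigma]$, and likewise for $Q$. Hence $|\nabla\log(P_\sigma/Q_\sigma)|$ is at most $2B\sqrt L/\sigma$ times the TV distance between the two posteriors of $X$. By the chain rule, the KL divergence between these posteriors has $P_\sigma$-mean $K(0)-K(\sigma)$.

The KL evolution identity reads
$$\frac{dK}{d\sigma}=\mathbb E_{P_\sigma}\big[(m_P-m_Q)\cdot\nabla\log(P_\sigma/Q_\sigma)\big].$$
Its integration by parts is valid here. The fluxes $P_\sigma m_P$ and $Q_\sigma m_Q$ lie in $W^{1,1}$, and the log-ratio and its gradient are bounded. The Cauchy-Schwarz and Pinsker inequalities give
$$\Big|\frac{dK}{d\sigma}\Big|\le\frac{B\sqrt{2L}}\sigma\sqrt{\mathcal E(\sigma)}\,\sqrt{K(0)-K(\sigma)} .$$
Integrate over $(0,\infty)$ and use $K(\infty)=0$:
$$\sqrt{K(0)}\le B\sqrt{L/2}\int_0^\infty\sqrt{\mathcal E}\,\frac{d\sigma}\sigma=B\sqrt{L/2}\int_0^1\frac{\epsilon(t)}{1-t}\,dt.\qquad∎$$
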